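# Effective Sample Size under Linear Dimensionality Reduction: Monotonicity Is the Only Inequality Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting under covariate shift suffers when the effective sample size (ESS) is small, and linear dimensionality reduction is a common remedy. The theoretical support for this remedy is monotonicity: discarding directions never lowers the population ESS. We ask whether this is the only inequality relating the ESS of different linear reductions. We show that it is if and only if there are at most three features. More generally, we determine all sets of output dimensions for which it is. For those sets, every continuous and strictly monotone ESS profile is attained exactly by a source and a target distribution. For all other sets, we prove a new distribution-free inequality, which has no counterpart for any finite list of reductions. The same classification holds for relative entropy and for Rényi divergences of every finite order above one.

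## 1 Introduction

Supervised models are often trained on one population and used on another. Under covariate shift, the features follow a source distribution $Q$ in training and a target distribution $P$ in testing, while the conditional law of the label is unchanged. The usual correction weights the training losses by $w=dP/dQ$. Its cost is summarized by the population effective sample size
$$\mathrm{ESS}^*(P,Q)=\exp[-D_2(P\|Q)]=1/\mathbb E_Q[w^2].$$
Polo and Vicente [1] connect this quantity to a generalization bound of Cortes et al. [2], and prove that linear dimensionality reduction cannot decrease it.

A linear reduction is determined, for this purpose, by the subspace it keeps. A pair $(P,Q)$ on $\mathbb R^d$ therefore assigns an ESS to every subspace, and the result of [1] compares the values at nested subspaces. The reductions among which one chooses in practice are seldom nested. We thus ask: *which functions on subspaces arise in this way, and is monotonicity the only inequality they obey?* The answer changes at $d=4$. Up to three features, any continuous, strictly monotone function can be prescribed. From four features on, the gain offered by a sufficiently spread family of reductions is bounded by the gain of a uniformly random projection, even when the two are almost never nested.

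Section 2 places the question in the literature. Section 3 defines profiles and treats finite lists of reductions. Section 4 states the classification. Section 5 presents the new inequality and a toy example. All proofs are collected in the appendix.

## 2 Related Work

Wang and Rudin [3] and Stojanov et al. [4] propose reducing dimensionality before weighting. Polo and Vicente [1] prove monotonicity of the ESS, an instance of the data processing inequality [5]. Pournaderi [6] writes the decrease in $1/\mathrm{ESS}^*$ as the squared distance between the full and reduced weights, and quantifies the bias caused by a reduction. These works compare a reduction with the features from which it was computed. They do not ask what constrains all reductions jointly.

The closest result is due to Ibinson, Linden and Winter [7]. Using secret sharing, they show that monotonicity is the only inequality among the relative entropies of the *coordinate* marginals of two distributions. This contrasts with Shannon entropy, which satisfies further inequalities from four variables on [8]. The argument of [7] involves finitely many marginals and does not reach the continuum of linear maps.

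Our tools come from the geometry of projections, surveyed in [9]. The constructive part uses Falconer's theorem on sets with prescribed projections [10], whose planar case goes back to Davies [11]. The proof of the new inequality adapts the energy method of Kaufman [12] and Mattila [13] for Marstrand's projection theorem. Its negative-moment hypothesis is the one customary in that method. These results concern the size or shape of projections of a set, for almost every subspace.

Here we determine exactly when the conclusion of [7] extends to linear reductions, prescribing the divergence at every subspace when it does. To our knowledge, neither this classification nor the inequality of Section 5 has appeared before.

## 3 Effective Sample Size Profiles in Covariate Shift Adaptation

### 3.1 Importance Weighting after a Linear Reduction

Let $d\ge2$. A *pair* consists of probability measures $P\ll Q$ on $\mathbb R^d$ with Lebesgue densities. For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $\mu_V$ be the image of a measure $\mu$ under it. A reduction $x\mapsto A(x-b)$ carries the same information as $\Pi_Vx$, where $V$ is the row space of $A$. Its importance weights are
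$$w_V=\mathbb E_Q[w\mid \Pi_Vx].$$

It costs nothing to treat several divergences together. Fix a continuous convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(1)=0$ and $\Phi(s)/s\to\infty$ as $s\to\infty$.

**Definition 3.1 (Profile).** The *profile* of a pair with $\mathbb E_Q\Phi(w)<\infty$ is the function $D(V)=\mathbb E_Q\Phi(w_V)$. The *gain* of $V$ is $\Delta(V)=D(\mathbb R^d)-D(V)$.

Our main case is $\Phi(s)=(s-1)^2$, for which
$$\mathrm{ESS}^*(P_V,Q_V)=\frac1{1+D(V)}.$$
The choice $\Phi(s)=s\log s-s+1$ gives relative entropy. The choice $\Phi(s)=s^\alpha-1-\alpha(s-1)$ gives an increasing function of the Rényi divergence of order $\alpha>1$. The results below hold for each of these.

### 3.2 Relationship of Profiles and Monotonicity

Let $\mathrm{Gr}(d,k)$ be the set of $k$-dimensional subspaces, with the metric $\|\Pi_V-\Pi_{V'}\|$. For a set $\mathcal K\subseteq\{1,\dots,d-1\}$ of permitted output dimensions, put
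$$\mathcal G_{\mathcal K}=\bigcup_{k\in\mathcal K\cup\{0,d\}}\mathrm{Gr}(d,k).$$

**Definition 3.2 (Admissible function).** A function $F:\mathcal G_{\mathcal K}\to[0,\infty)$ is *admissible* if it is continuous, $F(\{0\})=0$, and $F(V)\le F(V')$ whenever $V\subseteq V'$. It is *strictly admissible* if, in addition, $F(V)<F(V')$ whenever $V\subsetneq V'$.

**Lemma 3.3.** *Every profile is admissible.*

See Section 7.1 for the proof. On a finite list of reductions there is no other restriction. The next statement adapts the secret-sharing idea of [7], and we include it for comparison with what follows.

**Proposition 3.4.** *Let $\mathcal F$ be a finite family of subspaces containing $\{0\}$ and $\mathbb R^d$. Every nondecreasing $F:\mathcal F\to[0,\infty)$ with $F(\{0\})=0$ is the restriction of a profile.*

The construction is given in Section 7.2. Consequently, any inequality beyond monotonicity has to involve infinitely many reductions.

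## 4 The Role of the Input and Output Dimensions

We now prescribe the profile at all subspaces of the permitted dimensions at once.

**Theorem 4.1 (Classification).** *Let $\mathcal K\subseteq\{1,\dots,d-1\}$.*

*(a) Suppose at most one element of $\mathcal K$ is smaller than $d-1$. Then every strictly admissible function on $\mathcal G_{\mathcal K}$ is the profile of a pair. Hence every admissible function is a uniform limit of profiles.*

*(b) Suppose at least two elements of $\mathcal K$ are smaller than $d-1$. Then some strictly admissible function on $\mathcal G_{\mathcal K}$ is not a uniform limit of profiles.*

The two parts are proved in Sections 7.3 and 7.4. Strictness cannot be dropped from the exact statement in (a). For example, if $\mathrm{ESS}^*=1$ on every line, then $P=Q$ by the Cramér–Wold theorem.

Taking $\mathcal K=\{1,\dots,d-1\}$ and $\mathcal K=\{k\}$ gives two cases of particular interest.

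**Corollary 4.2.**

*(i) On the set of all subspaces of $\mathbb R^d$, the uniform closure of the profiles equals the set of admissible functions if and only if $d\le3$.*

*(ii) Let $1\le k<d$, let $e:\mathrm{Gr}(d,k)\to(0,1)$ be continuous, and let $0<e_0<\min e$. Then there is a pair with $\mathrm{ESS}^*(P,Q)=e_0$ and $\mathrm{ESS}^*(P_V,Q_V)=e(V)$ for every $V\in\mathrm{Gr}(d,k)$.*

Part (ii) bears on methods that search for a $k$-dimensional reduction with a large ESS. Without assumptions on the distributions, their objective can be any continuous function with values in $(0,1)$. It may, for instance, have any number of isolated local maxima, at prescribed places and heights.

## 5 The use of a uniform projection to bound the gain of other reductions

This section presents the obstruction behind Theorem 4.1(b). For a random subspace $V$ and $s>0$, define
$$\kappa_s(V)=\sup_{|t|=1}\mathbb E\,|\Pi_Vt|^{-s}.$$
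This is finite when no direction is too likely to be almost erased. Below, each quantity is computed for the realized subspace and then averaged.

**Theorem 5.1 (Comparison inequality).** *Let $Q$ be a probability measure on $\mathbb R^d$ with a density, and let $f\in L^1(Q)$. Let $\Psi$ be continuous and convex on a closed interval containing the values of $f$, with $\Psi(f)\in L^1(Q)$. Put*
$$J(U)=\mathbb E_Q\Psi(f)-\mathbb E_Q\Psi\big(\mathbb E_Q[f\mid\Pi_Ux]\big).$$
*Let $1\le j<d$, let $W$ be uniform on $\mathrm{Gr}(d,j)$, and let $V$ be any random subspace with $\kappa_j(V)<\infty$. Then*
$$\mathbb E J(V)\le 2\kappa_j(V)\,\mathbb E J(W).$$

Section 7.5 contains the proof. Taking $f=w$ and $\Psi=\Phi$ shows that every profile satisfies
$$\mathbb E\Delta(V)\le2\kappa_j(V)\,\mathbb E\Delta(W).\tag{1}$$
For the effective sample size, this reads
$$\frac1{\mathrm{ESS}^*(P,Q)}-\mathbb E\frac1{\mathrm{ESS}^*(P_V,Q_V)}\le2\kappa_j(V)\left[\frac1{\mathrm{ESS}^*(P,Q)}-\mathbb E\frac1{\mathrm{ESS}^*(P_W,Q_W)}\right].$$
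So if uniformly random $j$-dimensional projections gain little, the same is true on average for every family with moderate $\kappa_j$.

The theorem also controls the predictive information that a reduction discards. If $f$ is the regression function and $\Psi(s)=s^2$, then $J(U)$ is the increase in the Bayes squared risk. If $f(x)=\Pr(y=1\mid x)$ for a binary label and $\Psi(s)=|s-\frac12|$, it is the increase in the Bayes classification error.

The order of the negative moment cannot be lowered.

**Proposition 5.2.** *Let $1\le j<k<d$ and $0<s<j$, and let $W$ be uniform on $\mathrm{Gr}(d,j)$. There are a random $V\in\mathrm{Gr}(d,k)$ with $\kappa_s(V)<\infty$ and a sequence of pairs for which $\mathbb E\Delta(V)\to1$ and $\mathbb E\Delta(W)\to0$.*

This is proved in Section 7.6.

### 5.1 A Toy Example

Let the nine features be the coordinates of three points in space, stored as the rows of a matrix $X$. Viewing the points along a unit vector $b$ keeps the six-dimensional image $X(I-bb^\top)$. The retained subspace is $V_b=\{M:Mb=0\}$.

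Let $b$ be uniform on the sphere. Let $T$ have unit Frobenius norm, and let $(\lambda_i,v_i)$ be the eigenpairs of $T^\top T$. Then $\sum_i\lambda_i=1$ and
$$|\Pi_{V_b}T|^2=\sum_i\lambda_i\big(1-\langle b,v_i\rangle^2\big).$$
Each $|\langle b,v_i\rangle|$ is uniform on $[0,1]$, and $u\mapsto u^{-1/2}$ is convex. The supremum defining $\kappa_1$ is therefore attained at rank one, and
$$\kappa_1(V_b)=\int_0^1(1-u^2)^{-1/2}\,du=\frac\pi2.$$
Hence, for every pair and a uniformly random line $W\subset\mathbb R^9$,
$$\mathbb E\Delta(V_b)\le\pi\,\mathbb E\Delta(W).$$
Every $V_b$ consists of singular matrices, whereas $W$ is almost surely spanned by an invertible one. Thus $W$ almost surely lies in no $V_b$, and monotonicity does not compare them.

## 6 Conclusion

We have determined when monotonicity is the only inequality obeyed by the ESS of linear reductions. This happens exactly when at most one permitted output dimension is below $d-1$. Otherwise inequality (1) gives a further restriction, although every finite list of monotone values remains attainable.

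Three questions are left open. We do not describe all valid inequalities for $d\ge4$. We do not know the best constant in Theorem 5.1. Finally, the construction behind Theorem 4.1(a) uses large weights on rare events, so additional inequalities may hold when the weights have a fixed upper bound.

## 7 Appendix: Proofs and Derivations

For a measure, $\|\cdot\|$ denotes the total variation norm. For finite measures $\mu,\nu$, set
$$D_{\mu,\nu}(V)=\int\Phi(d\mu_V/d\nu_V)\,d\nu_V,$$
with value $+\infty$ unless $\mu_V\ll\nu_V$. Since $\Phi$ is superlinear and is the supremum of its affine minorants, we have the standard formula
$$D_{\mu,\nu}(V)=\sup\Big\{\int a\,d\mu_V+\int b\,d\nu_V\Big\}.$$
The supremum is over bounded Borel functions with $a(z)s+b(z)\le\Phi(s)$ for all $z\in V$ and $s\ge0$. It follows that $D_{\mu,\nu}(V)$ is nondecreasing in $V$. As a function of $(\mu,\nu)$, it is positively homogeneous, subadditive, and lower semicontinuous in total variation.

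A *block* is a couple $(\mu,\nu)$ of compactly supported finite measures with Lebesgue densities such that $M^{-1}\nu\le\mu\le M\nu$ for some $M$. Its *mass* is $\|\mu\|+\|\nu\|$. The bounds on the ratio survive projection, so the supremum above is attained by supporting lines of $\Phi$ at points of $[M^{-1},M]$. Hence there is $L=L(M)\ge1$ such that, for all finite measures $\mu',\nu'$ and all $V$,
$$D_{\mu',\nu'}(V)\ge D_{\mu,\nu}(V)-L\big(\|\mu'-\mu\|+\|\nu'-\nu\|\big).\tag{2}$$

### 7.1 Proof of Lemma 3.3

Only continuity remains to be shown. We prove it for finite measures with densities and $D_{\mu,\nu}(\mathbb R^d)<\infty$.

Let $V_n\to V$, and choose orthogonal maps $R_n\to I$ with $R_nV_n=V$. The images of $\mu,\nu$ under $R_n$ converge to $\mu,\nu$ in total variation. So their projected densities $p_n,q_n$ on $V$ converge in $L^1$ to the densities $p,q$ of $\mu_V,\nu_V$. Passing to almost everywhere convergent subsequences shows that, for each $c>0$,
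$$\int\min\{\Phi(p_n/q_n),c\}\,q_n\to\int\min\{\Phi(p/q),c\}\,q.$$
The function $(\Phi-c)_+$ is convex. By Jensen's inequality, the truncation error at any subspace is at most $\int(\Phi(d\mu/d\nu)-c)_+\,d\nu$, which tends to zero as $c\to\infty$. ∎

### 7.2 Proof of Proposition 3.4

If $F(\mathbb R^d)=0$, take $P=Q$. Otherwise choose $q\in(0,1)$ with
$$q\Phi(1/q)+(1-q)\Phi(0)=F(\mathbb R^d).$$
Let a bit $s$ equal $1$ surely under $P$, and with probability $q$ under $Q$.

For each proper $V\in\mathcal F$, pick $u_V\in V^\perp$ such that $\Pi_Uu_V\ne0$ for all $U\in\mathcal F$ not contained in $V$. This excludes only finitely many proper subspaces of $V^\perp$. Rescale these vectors one at a time, so that every nonzero $|\Pi_Uu_V|$, $U\in\mathcal F$, exceeds the total length of the earlier vectors.

Draw $\tau$ uniformly from $(0,F(\mathbb R^d))$, independently of $s$, and let $H=\{V\in\mathcal F:F(V)\le\tau\}$. Draw bits $(\xi_V)_{V\in H}$ uniformly, subject to having parity $s$. The feature vector is
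$$x=z_H+\sum_{V\in H}\xi_Vu_V+\zeta.$$
Here $\zeta$ is independent and uniform on a sufficiently small ball. The finitely many offsets $z_H$ are placed far apart along a line orthogonal to no nonzero member of $\mathcal F$. Thus $\Pi_Ux$ determines $H$ for every nonzero $U\in\mathcal F$.

If $U\in H$, the projection erases $\xi_U$, and the other bits are independent of $s$ given $H$. If $U\notin H$, then $U$ is contained in no member of $H$. The vectors $\Pi_Uu_V$, $V\in H$, then have distinct subset sums, so $\Pi_Ux$ determines $s$. Therefore $D(U)=\Pr(U\notin H)\,F(\mathbb R^d)=F(U)$. ∎

### 7.3 Proof of Theorem 4.1(a)

We use the following published result.

**Falconer's theorem** ([10]; see also [9, Section 4]). *Let $1\le j<n$, and let $\mathcal H$ be a Borel subset of $\{(T,y):T\in\mathrm{Gr}(n,j),\ y\in T\}$. There is a Borel set $S\subseteq\mathbb R^n$ such that, for almost every $T$, the sets $\Pi_TS$ and $\{y:(T,y)\in\mathcal H\}$ differ by a set of $j$-dimensional Lebesgue measure zero.*

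Let $\mathcal G$ be $\mathcal G_{\mathcal K}$ without the zero subspace. Let $\sigma$ be the sum of the invariant probability measures $\sigma_k$ on its components.

For $\eta>0$, let $\mathcal C_\eta\subset C(\mathcal G)$ be the closed convex hull of the functions $D_{\mu,\nu}$ of blocks of mass at most $\eta$. It is invariant under rotations, and $c\,\mathcal C_\eta=\mathcal C_{c\eta}$ for $c>0$. Let $\mathcal D$ be the intersection, over $\eta>0$, of the $L^1(\sigma)$-closures of $\mathcal C_\eta$. Then $\mathcal D$ is a closed convex cone in $L^1(\sigma)$.

**Step 1: hiding a spike.** For a compact $B\subset\mathbb R^d\setminus\{0\}$, say that $B$ *hits* $V$ if $B\cap V^\perp\neq\emptyset$. Let $m_B(V)$ be $0$ if $B$ hits $V$, and $1$ otherwise. We claim that $m_B\in\mathcal D$.

Fix $\eta>0$, and take $\delta>0$ with $2\delta<\operatorname{dist}(0,B)$. Let $\upsilon$ be the uniform probability measure on the ball of radius $\delta$ about the origin. Let $\omega$ be the uniform measure of mass $\eta/4$ on the $\delta$-neighborhood of $B$, with $\omega=0$ if $B$ is empty. For large $M$, the measures
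$$\mu=\omega+\frac{M}{\Phi(M)}\upsilon,\qquad \nu=\omega+\frac1{\Phi(M)}\upsilon$$
form a block of mass at most $\eta$. Moreover, $0\le D_{\mu,\nu}\le D_{\mu,\nu}(\mathbb R^d)=1$.

If $\operatorname{dist}(V^\perp,B)>2\delta$, then $\omega_V$ and $\upsilon_V$ have disjoint supports, so $D_{\mu,\nu}(V)=1$.

If $b\in B\cap V^\perp$, then $\omega$ dominates a multiple of $\upsilon$ translated by $b$. Thus $\omega_V\ge c\,\upsilon_V$, with $c>0$ independent of $M$. The projected ratio lies in $[1,1+M/(c\Phi(M))]$, so $D_{\mu,\nu}(V)\to0$ as $M\to\infty$.

The set of remaining subspaces decreases to the empty set as $\delta\downarrow0$. Letting $M\to\infty$ and then $\delta\to0$ proves the claim. This argument works with any finite Borel measure in place of $\sigma$.

**Step 2: choosing the hidden subspaces.** Let $H\subset\mathcal G$ be a closed set that does not contain $\mathbb R^d$ and is closed under passing to smaller subspaces in $\mathcal G$. We claim that $\mathbf 1_{\mathcal G\setminus H}\in\mathcal D$.

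We treat $\mathcal K=\{j,d-1\}$ with $j\le d-2$. If one of these dimensions is absent, omit the corresponding set below.

The compact set $B_1=\{u:|u|=1,\ u^\perp\in H\}$ hits exactly the hyperplanes in $H$. Any $j$-plane that it hits is contained in such a hyperplane, and so belongs to $H$.

For the $j$-planes, put $n=d-1$. For $T\in\mathrm{Gr}(n,j)$ and $y\in T$, define
$$W(T,y)=\{(z,-\langle z,y\rangle):z\in T\}.$$
This is a diffeomorphism onto the set of $j$-planes that do not contain the last coordinate axis, an open set of full $\sigma_j$-measure. Also, $(x,1)\perp W(T,y)$ if and only if $\Pi_Tx=y$. Falconer's theorem and Fubini's theorem therefore give a Borel set $S$ such that the analytic set of $j$-planes hit by $S\times\{1\}$ agrees with $H\cap\mathrm{Gr}(d,j)$ up to a null set.

Fix $\varepsilon>0$. By the Jankov–von Neumann theorem, we can select measurably, for each hit $W$, a point $x(W)\in S$ with $(x(W),1)\perp W$. The image of $\sigma_j$ under this selection is inner regular. So there is a compact $S_0\subseteq S$ such that $S_0\times\{1\}$ hits all of those planes except a set of measure less than $\varepsilon$.

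Cover $S_0$ by finitely many balls of radius $\delta$ centered in $S_0$. Let $\Sigma$ be the union of their boundary spheres, and let $B_2=\Sigma\times\{1\}$. Each flat $\{x:\Pi_Tx=y\}$ has dimension $n-j\ge1$, so it meets $\Sigma$ whenever it meets $S_0$. Conversely, a flat that meets $\Sigma$ passes within $\delta$ of $S_0$. For small $\delta$, the $j$-planes hit by $B_2$ thus agree with $H\cap\mathrm{Gr}(d,j)$ up to measure $2\varepsilon$.

Since $\Sigma$ is Lebesgue null in $\mathbb R^n$, the set $B_2$ hits only a null set of hyperplanes. Hence
$$\|m_{B_1\cup B_2}-\mathbf 1_{\mathcal G\setminus H}\|_{L^1(\sigma)}\le2\varepsilon,$$
and Step 1 proves the claim.

**Step 3: uniform approximation.** We claim that every continuous, nonnegative, nondecreasing $F$ on $\mathcal G$ belongs to every $\mathcal C_\eta$.

The finite sums $\varepsilon\sum_{i\ge1}\mathbf 1\{F>i\varepsilon\}$ converge uniformly to $F$ as $\varepsilon\to0$. Thus $F\in\mathcal D$ by Step 2.

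For a continuous probability density $\varphi$ on the orthogonal group, set
$$(\varphi*g)(V)=\int g(RV)\varphi(R)\,dR.$$
This operator preserves $\mathcal C_\eta$ and satisfies $\|\varphi*g\|_\infty\le\|\varphi\|_\infty\|g\|_{L^1(\sigma)}$. Applying it to a sequence in $\mathcal C_\eta$ that converges to $F$ in $L^1(\sigma)$ gives $\varphi*F\in\mathcal C_\eta$. As $\varphi$ concentrates at the identity, $\varphi*F\to F$ uniformly. This proves the claim.

**Step 4: adding profiles.** Let $(P,Q)$ be a block of probability measures, and let $\varepsilon>0$. We claim that there is $\eta>0$ with the following property. For every $F\in\mathcal C_\eta$, some block of probability measures $(P',Q')$ satisfies
$$\|P'-P\|+\|Q'-Q\|\le\varepsilon,\qquad\|D_{P',Q'}-D_{P,Q}-F\|_\infty\le\varepsilon.\tag{3}$$

Take $\eta\le\frac12$. Approximate $F$ within $\varepsilon/3$ by an average $\bar F=N^{-1}\sum_{i=1}^ND_{\mu_i,\nu_i}$ over blocks of mass at most $\eta$. By repeating the list, we may make $N$ as large as we wish without changing $\bar F$ or $C=\max_i\|D_{\mu_i,\nu_i}\|_\infty$. Let all these measures, including $P$ and $Q$, be supported in the ball of radius $r$ about the origin.

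Choose unit vectors $v_1,\dots,v_N$, any $d$ of which are linearly independent. There is $c>0$ such that, for every unit vector $\theta$, at most $d-1$ indices have $|\langle\theta,v_i\rangle|<c$. Call these indices bad for $\theta$.

Put $z_i=R^iv_i$, where $R>1$. For an index that is not bad, $cR^i\le|\langle\theta,z_i\rangle|\le R^i$. We may therefore choose $R$, independently of $\theta$, so that the numbers $\langle\theta,z_i\rangle$ for such indices, together with $0$, are more than $4r$ apart.

Define
$$P'=(1-a)P+\frac1N\sum_i\mu_i(\cdot-z_i),\qquad Q'=(1-b)Q+\frac1N\sum_i\nu_i(\cdot-z_i),$$
where $a,b$ make both masses equal to one. Then $a+b\le\eta$, and $(P',Q')$ is a block within $2\eta$ of $(P,Q)$.

Given $V\in\mathcal G$, choose a unit vector $\theta\in V$. Along $\theta$, each bad piece overlaps at most one piece that is not bad. So all but at most $2d$ of the translated pieces are isolated, meaning that their projections onto $V$ are disjoint from those of all other pieces and of $P,Q$.

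An isolated piece contributes exactly $D_{\mu_i,\nu_i}(V)/N$. Removing the isolated pieces leaves measures within $2\eta$ of $(P,Q)$. By (2),
$$D_{P',Q'}\ge D_{P,Q}-2L\eta+\bar F-2dC/N.$$
In the other direction, subadditivity and (2), applied to the block $((1-a)P,(1-b)Q)$, give
$$D_{P',Q'}\le D_{P,Q}+L'\eta+\bar F.$$
The constants $L,L'$ depend only on $(P,Q)$ and $\Phi$. Taking $\eta$ small and then $N$ large proves (3).

**Step 5: exact realization.** Let $\mathcal O$ be the set of continuous, positive, strictly increasing functions on $\mathcal G$. It is open in $C(\mathcal G)$, because both $\mathcal G$ and the set of couples $V\subsetneq V'$ in $\mathcal G$ are compact.

Let $F\in\mathcal O$, and start with $P_0=Q_0$ uniform on a ball. Suppose that $(P_n,Q_n)$ is a block of probability measures whose residual $F_n=F-D_{P_n,Q_n}$ lies in $\mathcal O$. Let $L_n$ be its constant in (2).

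By Steps 3 and 4, we can add $F_n/2$ to the profile with any accuracy $\varepsilon_n>0$, obtaining $(P_{n+1},Q_{n+1})$. Choose $\varepsilon_n$ so small that
$$F_{n+1}\in\mathcal O,\qquad\|F_{n+1}\|_\infty\le\tfrac23\|F_n\|_\infty,\qquad\varepsilon_n\le2^{-n}/\max_{i\le n}L_i.$$
The measures converge in total variation to probability measures $P,Q$ with densities, and $D_{P_n,Q_n}\to F$.

Lower semicontinuity gives $D_{P,Q}\le F$. In particular, $P\ll Q$. Inequality (2) gives $D_{P,Q}\ge D_{P_n,Q_n}-2^{1-n}$ for every $n$. Hence $D_{P,Q}=F$ on $\mathcal G$, and the profile vanishes at $\{0\}$.

Finally, any admissible $F$ is the uniform limit of the strictly admissible functions $F(V)+\varepsilon\dim V$. ∎

### 7.4 Proof of Theorem 4.1(b)

We use Theorem 5.1, which is proved independently in Section 7.5. Take $j<k\le d-2$ in $\mathcal K$. Constants $C$ below depend only on $d$.

**A sparse but well-spread family.** Fix a small $\delta\in(0,\frac12)$, and let $N=\lceil\delta^{-j-1/2}\rceil$. Draw $V_1,\dots,V_N$ independently and uniformly from $\mathrm{Gr}(d,k)$. Since $j<k$, the number $c_0=\mathbb E|\Pi_{V_1}t|^{-j}$ is finite, and it does not depend on the unit vector $t$.

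The variables $\delta^j(|\Pi_{V_i}t|+\delta)^{-j}$ lie in $[0,1]$ and have mean at most $c_0\delta^j$. Chernoff's bound gives
$$\Pr\Big\{\frac1N\sum_i(|\Pi_{V_i}t|+\delta)^{-j}>2c_0\Big\}\le\exp(-c_0\delta^{-1/2}/3).$$
Take a union bound over a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. Moving $t$ by at most $\delta$ changes each summand by a factor of at most $2^j$. For small $\delta$, we can therefore fix $V_1,\dots,V_N$ with
$$\sup_{|t|=1}\frac1N\sum_i(|\Pi_{V_i}t|+\delta)^{-j}\le C.\tag{4}$$

Let $A_i$ have orthonormal rows spanning $V_i$. Let $Z$ have $k$ independent rows, each uniform on the ball of radius $k^{-1/2}$ in $\mathbb R^d$, so that $\|Z\|\le1$. Define $V$ as the row space of $A_i+\delta Z$, where $i$ is uniform and independent of $Z$.

The singular values of this matrix lie in $[\frac12,\frac32]$. Hence $\dim V=k$ and $|\Pi_Vt|\ge\frac23|A_it+\delta Zt|$. For unit $t$, the vector $Zt$ lies in the unit ball of $\mathbb R^k$ and has density at most $C$. It follows that
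$$\mathbb E_Z|A_it+\delta Zt|^{-j}\le C(|A_it|+\delta)^{-j}.$$
Indeed, this holds pointwise when $|A_it|\ge2\delta$, and otherwise it follows from local integrability of $|z|^{-j}$ in $\mathbb R^k$. Together with (4), this gives $\kappa_j(V)\le C$, uniformly in $\delta$.

**An admissible function that violates (1).** Let $\mathcal V$ be the compact support of the law of $V$, and define
$$F(U)=\min\Big\{1,\ \delta^{-1}\min_{V'\in\mathcal V}\|(I-\Pi_{V'})\Pi_U\|\Big\}.$$
This function is admissible. It equals $1$ at $\mathbb R^d$ and vanishes on $\mathcal V$.

For each $V'\in\mathcal V$ there is an $i$ such that every unit vector of $V'$ lies within $2\delta$ of $V_i$. So $F(W)<1$ implies $\|(I-\Pi_{V_i})\Pi_W\|\le3\delta$ for some $i$.

For a $j$-plane $W$, this places $W$ within $C\delta$ of the compact submanifold of $j$-planes contained in $V_i$. That submanifold has codimension $j(d-k)\ge2j$ in $\mathrm{Gr}(d,j)$. For uniform $W$, we obtain
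$$\mathbb E[1-F(W)]\le CN\delta^{2j}\le C\delta^{1/2},\qquad\text{whereas}\qquad\mathbb E[1-F(V)]=1.$$

For small $\delta$, the function $F$ violates (1). So does the strictly admissible function $F(U)+\varepsilon\dim U$ when $\varepsilon$ is small. Since (1) is preserved under uniform limits, the result follows. ∎

### 7.5 Proof of Theorem 5.1

Write $\kappa=\kappa_j(V)$, and let $\rho$ be the law of $V$. For mutually singular finite measures $\alpha,\beta$ with densities, define their overlap $O(U)=\|\alpha_U\wedge\beta_U\|$. We first prove that
$$m:=\mathbb EO(V)\le2\kappa\,\mathbb EO(W).\tag{5}$$

**Step 1: matching points.** Disintegrate $\rho\otimes\alpha$ and $\rho\otimes\beta$ over the map $(V,x)\mapsto(V,\Pi_Vx)$. Couple the conditional laws independently over the common part of the two image measures. This gives a measure $\Gamma$ of mass $m$ on triples $(V,x,y)$ with $\Pi_Vx=\Pi_Vy$. Its $(V,x)$- and $(V,y)$-marginals are dominated by $\rho\otimes\alpha$ and $\rho\otimes\beta$, respectively.

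Since $\alpha\perp\beta$, the direction $t=(x-y)/|x-y|$ is defined $\Gamma$-almost everywhere, and it lies in $V^\perp$.

Let $\gamma$ be the law of a standard Gaussian $j\times d$ matrix $G$, and let $\gamma_t$ be the law of $G(I-tt^\top)$. Extend $\Gamma$ to
$$\Lambda(dV,dx,dy,dG)=\Gamma(dV,dx,dy)\,\gamma_t(dG).$$
Then $Gx=Gy$ holds $\Lambda$-almost everywhere.

**Step 2: an energy bound.** Write the $(x,V,t)$-marginal of $\Gamma$ as $\alpha(dx)\lambda_x(dV,dt)$. Then $\int\|\lambda_x\|\,\alpha(dx)=m$, and the $V$-marginal of $\lambda_x$ is dominated by $\rho$ for $\alpha$-almost every $x$.

For any unit vector $u$, the relation $t\in V^\perp$ gives $1-\langle u,t\rangle^2\ge|\Pi_Vu|^2$. Hence, for these $x$ and all unit $u$,
$$\int(1-\langle u,t\rangle^2)^{-j/2}\,d\lambda_x\le\kappa.\tag{6}$$

For $0<r<1$, replace $G$ by $rG+\sqrt{1-r^2}\,G'$, where $G'\sim\gamma$ is independent. This turns $\gamma_t$ into the measure with $\gamma$-density
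$$h_{r,t}(G)=(1-r^2)^{-j/2}\exp\Big(-\frac{r^2|Gt|^2}{2(1-r^2)}\Big).$$
A Gaussian integral, computed row by row, gives
$$\int h_{r,u}h_{r,t}\,d\gamma=(1-r^4\langle u,t\rangle^2)^{-j/2}\le(1-\langle u,t\rangle^2)^{-j/2}.$$
By (6), the function $\int h_{r,t}\,d\lambda_x$ has squared $L^2(\gamma)$-norm at most $\kappa\|\lambda_x\|$.

As $r\uparrow1$, the corresponding measures converge weakly to $\int\gamma_t\,d\lambda_x$. By weak compactness in $L^2(\gamma)$, this limit has a $\gamma$-density obeying the same bound. Apply the Cauchy–Schwarz inequality first in $G$ and then in $x$. For every Borel set $E$, we obtain
$$\Lambda\{(x,G)\in E\}\le\sqrt{\kappa m\,(\alpha\otimes\gamma)(E)}.\tag{7}$$
The same bound holds with $y$ and $\beta$ in place of $x$ and $\alpha$.

**Step 3: testing.** For $G$ of rank $j$, let $S_G\subseteq\mathbb R^j$ be the set where the density of the image of $\alpha$ under $G$ is at least that of the image of $\beta$. We use jointly measurable versions of these densities. Put
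$$a=(\alpha\otimes\gamma)\{Gx\notin S_G\},\qquad b=(\beta\otimes\gamma)\{Gy\in S_G\}.$$
The row space of $G\sim\gamma$ is uniform on $\mathrm{Gr}(d,j)$, so $a+b=\mathbb EO(W)$.

Whenever $Gx=Gy$, one of the events $Gx\notin S_G$ and $Gy\in S_G$ occurs. By (7),
$$m\le\sqrt{\kappa m}\,(\sqrt a+\sqrt b)\le\sqrt{2\kappa m\,\mathbb EO(W)}.$$
This proves (5).

**Step 4: convex functions.** For a threshold $\tau$, apply (5) to the mutually singular measures $\alpha=(f-\tau)_+Q$ and $\beta=(\tau-f)_+Q$. Using $\min(p,q)=p-(p-q)_+$, their overlap is
$$O_\tau(U)=\mathbb E_Q(f-\tau)_+-\mathbb E_Q\big(\mathbb E_Q[f\mid\Pi_Ux]-\tau\big)_+.$$
This difference is unchanged if the function $(s-\tau)_+$ is replaced by $(\tau-s)_+$.

Fix an interior point $c$ of the interval of $\Psi$; if there is none, $J=0$. Up to an affine function,
$$\Psi(s)=\int_{\tau>c}(s-\tau)_+\,\Psi''(d\tau)+\int_{\tau\le c}(\tau-s)_+\,\Psi''(d\tau),$$
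where $\Psi''$ is a nonnegative measure. Tonelli's theorem gives $J(U)=\int O_\tau(U)\,\Psi''(d\tau)$. Integrating (5) against $\Psi''$ completes the proof. ∎

### 7.6 Proof of Proposition 5.2

Choose a compact subset $B$ of the unit sphere with Hausdorff dimension strictly between $s$ and $j$. By Frostman's lemma, it carries a probability measure $\lambda$ with $\sup_t\int|t-u|^{-s}\lambda(du)<\infty$.

Draw $u\sim\lambda$, and then draw $V$ uniformly among the $k$-planes in $u^\perp$. Since $s<k$, for every unit $t$,
$$\mathbb E\big[|\Pi_Vt|^{-s}\mid u\big]=C(1-\langle t,u\rangle^2)^{-s/2}\le C'\big(|t-u|^{-s}+|t+u|^{-s}\big).$$
Thus $\kappa_s(V)<\infty$, and $B$ hits $V$ almost surely.

A ball of radius $r$ centered on the sphere hits the uniform $j$-plane $W$ with probability at most $Cr^j$. Since $B$ has $j$-dimensional Hausdorff measure zero, it almost surely does not hit $W$.

Steps 1 and 4 of Section 7.3 hold for every $\mathcal K$. Apply Step 1 with $\mathcal K=\{j,k\}$, replacing $\sigma$ by the sum of the laws of $V$ and $W$ and the point mass at $\mathbb R^d$. Then apply Step 4, starting from $P=Q$ uniform on a ball. We obtain profiles that converge to $m_B$ in $L^1$ of this measure. Since $m_B(\mathbb R^d)=1$, while $m_B(W)=1$ and $m_B(V)=0$ almost surely, these profiles satisfy $\mathbb E\Delta(V)\to1$ and $\mathbb E\Delta(W)\to0$. ∎
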